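# Trust-Region Newton Methods for Policy Optimization Converge Globally without Distribution Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the ordinary Euclidean trust-region Newton method, applied to the entropy-regularized softmax objective of a finite discounted MDP, approaches a globally optimal policy in polynomially many iterations. With $n$ states, $K$ actions, effective horizon $H$ and regularization weight $\tau$, it converges quadratically after $\mathcal O(n^2K^3H^2(1/\tau+\log K))$ iterations from the uniform policy. The method sees only the gradient and the Hessian. Nevertheless, the bound holds for every initial state distribution and contains neither a distribution mismatch coefficient nor a minimum action probability. It yields an $\mathcal O(1/\epsilon)$ bound for the unregularized problem, and it tolerates inverse-polynomial sampling errors in the model. We also prove exponential lower bounds for two variants: the same method without regularization, and the two-dimensional method DR-SOPO on sampled models.

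## 1 Introduction

Policy gradient (PG) methods treat reinforcement learning as the minimization of a smooth nonconvex function. For tabular softmax policies they converge globally when every state has positive initial probability (Agarwal et al., 2021; Mei et al., 2020), but they face two obstacles.

The first is that a good action may have a tiny probability. This can make softmax PG doubly exponential in the horizon (G. Li et al., 2023). The second is that an important state may be rarely visited. The known bounds therefore depend on a *distribution mismatch coefficient*, which compares the state occupancy of an optimal policy with the initial distribution. This coefficient is typically infinite when there is a single starting state. A log barrier removes the first obstacle but keeps the second.

Second-order methods have been proposed as a remedy. Liu, Xie, Deng, Ge and Ye (2023) introduced DR-SOPO, which solves a trust-region problem in the span of the gradient and the previous step, together with a full-dimension version. Their guarantees concern second-order stationarity, and they asked how these methods perform for parameterizations in which global optimality is attainable. There was reason for pessimism. Agarwal et al. (2021) exhibit a chain MDP with a poor policy at which all derivatives up to a high order are exponentially small.

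In this paper we answer the question for tabular softmax policies. Small derivatives turn out to be harmless for the full-dimension method, which we call FD-SOPO.

- First, we show that FD-SOPO with a fixed radius solves the entropy-regularized problem from any starting point, with an iteration bound independent of the initial distribution (Theorem 3.6). The policy becomes optimal from every reachable state, however rare. To our knowledge, this is the first polynomial, mismatch-free bound for a method that uses only the Euclidean derivatives of this objective.
- Second, we show that the method remains polynomial when each iteration uses a freshly sampled model (Theorem 4.1).
- Finally, we show that both ingredients are needed. On sampled models, DR-SOPO can take exponentially many iterations under every radius rule (Theorem 6.1). So can FD-SOPO with a small radius and no regularization (Theorem 6.2).

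**Comparison with natural PG.** Natural PG also has mismatch-free rates, and they are better than ours (Agarwal et al., 2021; Cen et al., 2022). It obtains them from the Fisher matrix, which divides out the state and action probabilities explicitly. Our result concerns a general-purpose optimizer that is not given this matrix and that commutes with rotations of the parameter space.

### 1.1 More on Related Work

**Second-order policy optimization.** DR-SOPO builds on the DRSOM method of Zhang et al. (2022). Masiha et al. (2022) obtain global rates for cubic Newton under gradient dominance, and so inherit the gradient dominance constant. Furmston et al. (2016) and H. Li et al. (2023) replace the Hessian by structured approximations related to the Fisher matrix. We use the true Hessian, including where it is indefinite.

**Entropy regularization.** Mei et al. (2020) prove linear convergence of regularized softmax PG. Their rate depends on the mismatch and on the smallest action probability along the run. Chen et al. (2026) extend linear convergence beyond tabular policies, and Labbi et al. (2026) obtain explicit bounds by changing the parameterization and the regularizer. Our analysis borrows two ideas from this first-order literature: statewise improvement of the values (Agarwal et al., 2021), and tracking the distance to the soft-greedy logits (Mei et al., 2020).

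**Paper structure.** Section 2 fixes the setting. Sections 3 and 4 treat exact and sampled models. Section 5 covers implementation, Section 6 gives the lower bounds, and Section 7 discusses limitations. The longer proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm. Absolute values and inequalities of vectors are entrywise. If $v$ is indexed by state-action pairs, then $v_s\in\mathbb R^K$ is its block at state $s$.

The MDP has $n$ states, $K\ge2$ actions, transition kernel $P$, costs $c(s,a)\in[0,1]$ and discount $\gamma\in(0,1)$. We put $H=1/(1-\gamma)$. The initial distribution $\rho$ is arbitrary. For $\tau>0$, define

$$V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\big(c(s_t,a_t)+\tau\log(K\pi(a_t|s_t))\big)\,\Big|\,s_0=s\Big].$$

With $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, we minimize $J(\theta)=\rho^{\mathsf T}V^{\pi_\theta}$. Let $V^*(s)$ and $J^*$ be the infima over all stationary policies. The unregularized objective $J_0$ satisfies $J_0\le J\le J_0+H\tau\log K$.

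For $\pi=\pi_\theta$, write $V=V^\pi$, let $P_\pi$ be the state transition matrix, and set

$$G=(I-\gamma P_\pi)^{-1},\qquad \nu=G^{\mathsf T}\rho,\qquad Q=c+\gamma PV,$$

$$A(s,a)=Q(s,a)+\tau\log(K\pi(a|s))-V(s).$$

The matrix $G$ is nonnegative with row sums $H$, and $\sum_a\pi(a|s)A(s,a)=0$. Both $V$ and $Q$ take values in $[0,\bar V]$, where $\bar V=H(1+\tau\log K)$.

Subtracting the Bellman equations of $\pi$ and another policy $\pi^+$ gives the regularized form of the performance difference identity of Kakade and Langford (2002):

$$V^+-V=G^+\ell^+,\qquad \ell^+(s)=\sum_a\pi^+(a|s)A(s,a)+\tau\,\mathrm{KL}(\pi^+_s\|\pi_s).\tag{1}$$

Differentiating it gives

$$\nabla J(\theta)(s,a)=\nu(s)\pi(a|s)A(s,a).\tag{2}$$

A state is *reachable* if $\nu(s)>0$. The set of reachable states does not depend on $\theta$, and no policy can leave it. Let $\mathcal T$ be the space of directions $d$ whose blocks sum to zero and vanish at unreachable states. The objective is constant along $\mathcal T^\perp$.

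## 3 FD-SOPO

### 3.1 Algorithm

**Table 1.** Iterations needed for global optimality with softmax policies. Upper bounds refer to $J_0-J_0^*\le\epsilon$, and $D_\infty$ is the mismatch coefficient.

| Algorithm | Information | Iterations |
|---|---|---|
| PG, small constant step (G. Li et al., 2023) | gradient | at least $n^{2^{\Omega(H)}}$ |
| Log-barrier PG (Agarwal et al., 2021) | gradient | $\mathcal O(D_\infty^2n^2K^2H^6/\epsilon^2)$ |
| Natural PG (Agarwal et al., 2021) | gradient, Fisher matrix | $\mathcal O(H^2/\epsilon)$ |
| DR-SOPO with entropy, sampled models | gradient, two Hessian-vector products | at least $2^{\Omega(n)}$ |
| FD-SOPO without entropy, small radius | gradient, Hessian | at least $2^{\Omega(n)}$ |
| FD-SOPO with entropy | gradient, Hessian | $\mathcal O(n^2K^3H^3\log K/\epsilon)$ |

Each iteration solves the classical subproblem

$$\min_{\|d\|\le\Delta}\ m(d):=\nabla J(\theta)^{\mathsf T}d+\tfrac12d^{\mathsf T}\nabla^2J(\theta)d.\tag{3}$$

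> **Algorithm 1 (Basic FD-SOPO).** Given $\theta_0$ and $\Delta$, for $t=0,1,\dots$:
> 1. Let $d_t$ be a solution of (3) at $\theta_t$ that has minimum norm.
> 2. Set $\theta_{t+1}=\theta_t+d_t$.

A solution of minimum norm lies in $\mathcal T$. By the standard optimality conditions (Nocedal and Wright, 2006, Theorem 4.1), there is a multiplier $\lambda$ with

$$(\nabla^2J(\theta)+\lambda I)d=-\nabla J(\theta),\qquad\lambda\ge0,\qquad d\in\mathcal T,\tag{4}$$

$$\|d\|\le\Delta,\qquad\lambda(\Delta-\|d\|)=0.\tag{5}$$

We use no other property of the step.

### 3.2 Complexity analysis

Let

$$\Delta_0=\frac1{1000\,nKH}.$$

We call $d$ a *short Newton step* at $\theta$ if it satisfies (4) and $\|d\|\le\Delta_0$. A superscript $+$ marks quantities at $\theta+d$, and a dot denotes the derivative along $d$.

Define the *residual* $r_s$ as $A_s/\tau$ minus its arithmetic mean. Equivalently, $r_s$ is the centered version of $\theta_s+Q_s/\tau$. It compares the current logits with the soft-greedy logits $-Q_s/\tau$.

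The idea of the proof is as follows. Up to controlled errors, a short Newton step lowers large entries of each $r_s$ and raises small ones, without overshooting. The occupancy $\nu$ decides which states receive most of the step, but it does not affect these signs. The soft-greedy logits also move, and we pay for that movement by the decrease of the values. This bounds the total length of the path.

The first lemma is an entrywise perturbation bound in the spirit of O'Cinneide (1993).

**Lemma 3.1 (Occupancy sensitivity).** *For all $\theta$ and $d$, every reachable state $j$ satisfies $|\dot\nu(j)|\le\sqrt{2n}\,\|d\|\,\nu(j)$.*

We measure residuals by Gini's spread $\Gamma(y)=\sum_{a<a'}|y_a-y_{a'}|$. This seminorm on $\mathbb R^K$ vanishes on constant vectors and satisfies $\Gamma(y)\le K\|y\|_1$. The next lemma is a quantitative form of the Pigou–Dalton transfer principle.

**Lemma 3.2 (Transfer).** *Let $y,d\in\mathbb R^K$ satisfy $\sum_ad_a=0$ and $y_ad_a\le0$ for all $a$. Then $\Gamma(y)\le\Gamma(y-d)-\|d\|_1$.*

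We weight the states by $b(j)=1+K^{-1}\sum_{s,a}P(j|s,a)$. These weights are at least one, sum to $2n$, and do not involve $\rho$.

**Lemma 3.3 (Value reduction).** *Every short Newton step satisfies*

$$b^{\mathsf T}|\dot V|\le4\,b^{\mathsf T}(V-V^+),\qquad b^{\mathsf T}|V^+-V|\le2\,b^{\mathsf T}(V-V^+).$$

Our potential function is

$$\Phi(\theta)=\sum_s\Gamma(r_s)+\frac{14K^2}{\tau}\,b^{\mathsf T}V.$$

It is nonnegative. Since $\Gamma(r_s)\le K\|\theta_s\|_1+K^2\bar V/\tau$, we have

$$\Phi(\theta_0)\le\Lambda:=K\|\theta_0\|_1+29\,nK^2H\,(1/\tau+\log K).$$

**Lemma 3.4 (Potential reduction).** *Every short Newton step satisfies $\Phi(\theta+d)\le\Phi(\theta)-\frac12\|d\|_1$.*

Let $R$ be the Euclidean norm of the residual over the reachable states. At those states $|A|\le\sqrt2\,\tau R$, so (1) gives

$$V(s)-V^*(s)\le\sqrt2\,H\tau R\qquad\text{for every reachable }s.\tag{6}$$

**Lemma 3.5 (Local behavior).** *Every short Newton step satisfies $\|d\|\le2R$. If $\lambda=0$, then also $R\le2\|d\|$ and $R^+\le R^2/\Delta_0$.*

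**Theorem 3.6 (Convergence rate of FD-SOPO).** *Let $\tau>0$ and $0<\Delta\le\Delta_0$, and let $\rho$ and $\theta_0$ be arbitrary. The steps of Algorithm 1 satisfy $\sum_t\|d_t\|_1\le2\Lambda$. With $T_0=\lfloor8\Lambda/\Delta\rfloor$, for every $j\ge0$ the policy $\pi$ at iteration $T_0+j$ satisfies*

$$V^\pi(s)-V^*(s)\le\tau\,2^{-2^j}\qquad\text{for every reachable }s.$$

*Proof.* The length bound follows by summing Lemma 3.4.

Suppose $R_t\ge\Delta/2$. By (5), either $\|d_t\|=\Delta$, or $\lambda=0$ and Lemma 3.5 gives $\|d_t\|\ge\Delta/4$. The length bound therefore forces $R_t<\Delta/2$ for some $t\le T_0$.

At such an iterate $\|d_t\|\le2R_t<\Delta$. Hence $\lambda=0$ and $R_{t+1}/\Delta\le(R_t/\Delta)^2$. Induction gives $R_{T_0+j}\le\Delta2^{-2^j}$, and (6) completes the proof. ∎

**Corollary 3.7 (Unregularized problem).** *Let $0<\epsilon\le H$, and take $\theta_0=0$, $\Delta=\Delta_0$ and $\tau=\epsilon/(3H\log K)$. For every $\rho$, all iterates of Algorithm 1 after the first*

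$$\mathcal O\big(n^2K^3H^3\log K/\epsilon\big)$$

*satisfy $J_0(\theta_t)-J_0^*\le\epsilon$.*

*Proof.* For $t\ge T_0$ the gap is at most $\tau+H\tau\log K\le\epsilon$. ∎

**Remark 3.8.** The regularizer $\log(K\pi)$ may be replaced by $\log(\pi/\pi_{\rm ref})$ for any positive reference policy. The proofs of the lemmas are unchanged. If the method starts at $\pi_{\rm ref}$, then $\Phi(\theta_0)\le29nK^2H/\tau$. Theorem 3.6 then holds with this value of $\Lambda$, however small the reference probabilities are.

## 4 Sampled FD-SOPO

### 4.1 Algorithm

A *$\sigma$-accurate model* is an MDP with the same $\gamma$ and $\rho$, costs $\hat c\in[0,1]$ and kernel $\hat P$. It must satisfy $|\hat c(s,a)-c(s,a)|\le\sigma$ and $\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_1\le\sigma$ for all pairs.

> **Algorithm 2 (Sampled FD-SOPO).** Given $\theta_0$ and $\Delta$, for $t=0,1,\dots$:
> 1. Obtain a $\sigma$-accurate model.
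> 2. Compute the step $d_t$ of Algorithm 1 for that model.
> 3. If $\|d_t\|<\Delta$, return $\theta_t$. Otherwise set $\theta_{t+1}=\theta_t+d_t$.

### 4.2 Complexity analysis

**Theorem 4.1 (Convergence rate of sampled FD-SOPO).** *Let $0<\Delta\le\Delta_0$ and*

$$\sigma\le\frac{\Delta}{600\,nK^2H^2(1/\tau+\log K)}.$$

*For any sequence of $\sigma$-accurate models, Algorithm 2 stops at some $t\le4\Lambda/\Delta$, and its output satisfies $J(\theta_t)-J^*\le\tau$.*

**Corollary 4.2 (Sample complexity).** *Suppose that a simulator returns an unbiased cost in $[0,1]$ and a next state for any queried pair. With the parameters of Corollary 3.7, Algorithm 2 attains $J_0-J_0^*\le\epsilon$ with probability at least $1-q$. The number of queries is polynomial in $n,K,H,1/\epsilon$ and $\log(1/q)$, uniformly in $\rho$.*

*Proof.* Take the largest $\sigma$ allowed by Theorem 4.1, and let $T=1+4\Lambda/\Delta$. Use $\mathcal O(\sigma^{-2}(n+\log(nKT/q)))$ queries per pair and iteration. By Hoeffding's inequality and a union bound over subsets of states, all the empirical models are $\sigma$-accurate with probability at least $1-q$. ∎

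## 5 Practical Implementation

The Hessian need not be formed. The Krylov space generated by $\nabla J$ under $\nabla^2J$ is an invariant subspace of $\mathcal T$. A minimizer of (3) over this space therefore satisfies (4) and (5). In exact arithmetic, the Lanczos method of Gould et al. (1999) builds this space with at most $nK$ Hessian-vector products. All our upper bounds apply to these steps, and the hard case of (3) needs no special treatment.

Standard codes shrink the radius when the ratio of actual to predicted reduction falls below $1/4$. This never happens here.

**Lemma 5.1 (Reduction ratio).** *Every short Newton step satisfies $J(\theta)-J(\theta+d)\ge-0.3\,m(d)$.*

Hence the textbook method (Nocedal and Wright, 2006, Algorithm 4.1) coincides with Algorithm 1 when it uses the same subproblem solutions and its initial and maximum radii equal $\Delta\le\Delta_0$.

## 6 Lower Bounds

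DR-SOPO minimizes the sampled quadratic model over a ball in the span of the sampled gradient and the previous step. The previous step is zero at the start.

**Theorem 6.1 (Dimension reduction).** *For every sufficiently large $k$, there is an MDP with $2k+2$ states, two actions, $H=k^2$ and $\tau=1$ that has the following property. Let $2^{-k/4}\le\sigma\le1/k$. At each iteration, form the model by adding independent uniform signs $\pm\sigma$ to $k$ specified costs. Run DR-SOPO from $\theta_0=0$ with any positive radii, which may be chosen adaptively. With probability at least $1-2^{-k/10}$,*

$$J(\theta_t)-J^*\ge H/3\qquad\text{for all }t\le2^{k/10}.$$

With $\sigma=k^{-9}$, Theorem 4.1 shows that FD-SOPO reaches a gap of at most $1$ on the same models in $\mathcal O(k^6)$ iterations.

**Theorem 6.2 (No regularization).** *For every sufficiently large $k$, there is an MDP with $k+4$ states, two actions and $H=k^2$ that has the following property. Algorithm 1, applied to $J_0$ from $\theta_0=0$ with any $\Delta\le1/6$, satisfies $J_0(\theta_t)-J_0^*\ge H/3$ for all $t\le2^{k/2}$.*

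## 7 Discussion

For entropy-regularized softmax policies, exact curvature lets a generic optimizer overcome both rare actions and rare states. The two-dimensional reduction can lose this ability under very small sampling errors.

Our results have three limitations. They are tabular. They count iterations with exact subproblem solutions, and the subproblems can be badly conditioned. They also do not solve exploration: Theorem 4.1 allows errors in the model, and it does not cover derivatives estimated from on-policy trajectories alone.

We do not know whether a similar theorem holds when states share features, or whether DR-SOPO can be exponentially slow with exact derivatives.

## Appendix A. The optimality condition at a single state

Fix a short Newton step $d$, and put $\delta=\|d\|$ and $\eta=\|\dot V\|_\infty$. At a state $s$ we suppress the state argument and define

$$w_a=d_a-\sum_{a'}\pi_{a'}d_{a'},\qquad h_a=\gamma(P\dot V)(s,a)-\dot V(s),\qquad \ell(s)=\sum_a\pi_aw_aA_a.$$

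Then $\dot\pi_a=\pi_aw_a$, $\dot A_a=\tau w_a+h_a$ and $|h_a|\le2\eta$. Differentiating (1) gives $\dot V=G\ell$.

Let $s$ be reachable, and put $u=\dot\nu(s)/\nu(s)$. Differentiating (2) shows that (4) reads

$$\nu(s)\,\pi_a\big[(1+u+w_a)A_a+\tau w_a+h_a\big]=-\lambda d_a.\tag{7}$$

The interval $I_s=[\min_aw_a,\max_aw_a]$ contains zero. By Lemma 3.1 and $\delta\le\Delta_0$, for all $x\in I_s$,

$$nH\delta\le\tfrac1{2000},\qquad |x|\le\sqrt2\,\delta\le0.001,\qquad |u|+|x|\le\omega:=3\sqrt n\,\delta\le\frac{0.003}K.\tag{8}$$

Thus $\psi(x)=x/(1+u+x)$ satisfies $|\psi'-1|\le4\omega\le0.006$ on $I_s$. Set

$$e_a=\psi(w_a)-w_a+\frac{h_a}{\tau(1+u+w_a)},\qquad y_a=\frac{A_a}\tau+w_a+e_a.$$

The bracket in (7) equals $\tau(1+u+w_a)y_a$. Consequently,

$$y_ad_a\le0,\qquad y=0\ \text{ if }\lambda=0,\qquad y-(r_s+d_s+e)\text{ is a constant vector}.\tag{9}$$

Finally, consider $\pi^t_a=\pi_a\exp(tw_a)/Z_t$ for $t\in[0,1]$, where $Z_t$ normalizes. Jensen's inequality and (8) give $1\le Z_t\le\exp(0.001)$. Integrating along this curve yields

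$$\|\pi^+_s-\pi_s\|_1\le\sqrt2\,\delta,\qquad \mathrm{KL}(\pi^+_s\|\pi_s)=\int_0^1t\,\mathrm{Var}_{\pi^t}(w)\,dt\le0.51\sum_a\pi_aw_a^2.\tag{10}$$

## Appendix B. Detailed proofs

### B.1 Proof of Lemma 3.1

Kill the chain with probability $1-\gamma$ after each step. Then $\nu(j)$ is the expected number of visits to $j$. Fix a state $s$ and define:

- $\alpha$, the expected number of visits to $j$ before the first visit to $s$;
- $\beta$, the probability of visiting $s$;
- $N_a$, the expected number of visits to $j$ from a visit to $s$ at which $a$ is played, up to but excluding the next visit to $s$;
- $E_a\ge1-\gamma$, the probability that there is no such next visit.

None of these depends on $\theta_s$. Decomposing the path into excursions from $s$ gives

$$\nu(j)=\alpha+\beta\frac{\sum_a\pi_aN_a}{\sum_a\pi_aE_a}=\frac{\sum_a\exp(\theta(s,a))(\alpha E_a+\beta N_a)}{\sum_a\exp(\theta(s,a))E_a}.$$

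The derivative of $\log\nu(j)$ along $d_s$ is therefore a difference of two weighted averages of the entries of $d_s$. Its absolute value is at most $\sqrt2\|d_s\|$. Sum over $s$ and apply the Cauchy–Schwarz inequality. ∎

### B.2 Proof of Lemma 3.2

Order the indices so that $y$ is nondecreasing, breaking ties so that $d$ is nonincreasing. Every index with $d_a>0$ then precedes every index with $d_a<0$.

Put $k_a=2a-K-1$. For any $v$ we have $\Gamma(v)\ge\sum_ak_av_a$, with equality at $v=y$. The positive and negative parts of $d$ each have mass $\|d\|_1/2$, and consecutive weights differ by two. Hence

$$\Gamma(y-d)-\Gamma(y)\ge-\sum_ak_ad_a\ge\|d\|_1.\qquad∎$$

### B.3 Proof of Lemma 3.3

Let $\zeta(s)=\sum_a\pi_a|w_a||h_a|$, so that $1.01\,\zeta(s)\le3\delta\eta$. At unreachable states $\ell=\ell^+=\zeta=0$. We first show that at reachable states

$$\ell(s)\le-0.99\,\frac{\lambda\|d_s\|^2}{\nu(s)}+1.01\,\zeta(s),\qquad \ell^+(s)\le\tfrac13\ell(s)+\zeta(s).\tag{11}$$

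Let $f$ be a function such that $\varphi(x)=f(x)/(1+u+x)$ has derivative at least $\beta\ge0$ on $I_s$. Since the entries of $d_s$ sum to zero,

$$\sum_ad_a\varphi(w_a)=\frac1{2K}\sum_{a,a'}(d_a-d_{a'})\big(\varphi(w_a)-\varphi(w_{a'})\big)\ge\beta\|d_s\|^2.$$

Multiplying (7) by $\varphi(w_a)/\nu(s)$ and summing over $a$ gives

$$\sum_a\pi_af(w_a)A_a\le-\frac{\beta\lambda\|d_s\|^2}{\nu(s)}-\sum_a\pi_a\varphi(w_a)(\tau w_a+h_a).\tag{12}$$

The choice $f(x)=x$ has $\varphi=\psi$ and proves the first inequality of (11).

For the second, take $f(x)=(\exp(x)-1)/Z_1-x/3$. We have $\varphi(0)=0$, and (8) gives $0.66\le\varphi'\le0.67$ on $I_s$. Since $\sum_a\pi_aA_a=0$, inequality (12) yields

$$\sum_a\pi_a^+A_a-\tfrac13\ell(s)\le-0.66\,\tau\sum_a\pi_aw_a^2+0.67\,\zeta(s).$$

Adding $\tau$ times the KL bound in (10) completes the proof of (11).

We now pass from single states to values. By (11),

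$$\dot V=G\ell\le3H\delta\eta.\tag{13}$$

Also $G^+\ell-\dot V=\gamma G^+(P_{\pi^+}-P_\pi)\dot V$, which has sup norm at most $1.5H\delta\eta$ by (10). Put $D=V^+-V=G^+\ell^+$. Then (11) gives

$$D\le\tfrac13\dot V+3.5H\delta\eta\le4.5H\delta\eta.\tag{14}$$

Let $X=b^{\mathsf T}|\dot V|$, and note that $X\ge\eta$. We use $|v|=-v+2\max(v,0)$, $\sum_jb(j)=2n$ and (8). From (13) we get $X\le-b^{\mathsf T}\dot V+0.006X$. From (14) we then get

$$-b^{\mathsf T}D\ge\big(\tfrac{0.994}3-0.0035\big)X\ge\tfrac14X,$$

$$b^{\mathsf T}|D|\le-b^{\mathsf T}D+0.009X\le-2\,b^{\mathsf T}D.\qquad∎$$

### B.4 Proof of Lemma 3.4

At a reachable state, (9) and Lemma 3.2 give

$$\Gamma(r_s+d_s)\le\Gamma(y)+\Gamma(e)\le\Gamma(y-d_s)-\|d_s\|_1+\Gamma(e)\le\Gamma(r_s)-\|d_s\|_1+2\Gamma(e).$$

The function $\psi(x)-x$ is $4\omega$-Lipschitz on $I_s$. Therefore

$$\Gamma(e)\le4\omega\,\Gamma(d_s)+\frac{1.01K}\tau\|h_s\|_1\le0.012\|d_s\|_1+\frac{1.01K}\tau\|h_s\|_1.$$

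With $D=V^+-V$, the new residual $r_s^+$ equals $r_s+d_s+\gamma(PD)_s/\tau$ up to a constant vector. Hence

$$\Gamma(r_s^+)\le\Gamma(r_s)-\tfrac12\|d_s\|_1+\frac K\tau\big(3\|h_s\|_1+\|(PD)_s\|_1\big).$$

This also holds at unreachable states, where $d_s=0$.

By the definition of $b$, we have $\|h\|_1\le Kb^{\mathsf T}|\dot V|$ and $\|PD\|_1\le Kb^{\mathsf T}|D|$. Summing over $s$ and applying Lemma 3.3 gives

$$\sum_s\Gamma(r_s^+)\le\sum_s\Gamma(r_s)-\tfrac12\|d\|_1+\frac{14K^2}\tau b^{\mathsf T}(V-V^+).\qquad∎$$

### B.5 Proof of Lemma 3.5

At reachable states $|\ell(s)|=\tau|\mathrm{Cov}_\pi(d_s,r_s)|\le\tau\delta R$, and $\ell$ vanishes elsewhere. So $\eta\le H\tau\delta R$.

Restrict all state-action vectors to the reachable states. Let $\bar e$ be the vector $e$ with each block centered. For $v\in\mathbb R^K$, the squared norm of its centered version is $\frac1{2K}\sum_{a,a'}(v_a-v_{a'})^2$. The Lipschitz bound on $\psi(x)-x$ therefore gives

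$$\|\bar e\|\le4\omega\delta+2.02\sqrt{nK}\,H\delta R\le0.01\,\frac\delta{\Delta_0}(\delta+R).\tag{15}$$

By (9), $\langle d,r+d+\bar e\rangle\le0$. Thus $\delta\le R+0.01(\delta+R)$, which implies $\delta\le2R$.

Now let $\lambda=0$. Then (9) gives $r+d=-\bar e$, and so $R\le2\delta$. By (10) and $|A|\le\sqrt2\tau R$,

$$|\ell^+(s)|\le2\tau\delta R+0.51\tau\delta^2\le4\tau\delta R.$$

Hence $\|V^+-V\|_\infty\le4H\tau\delta R$. Together with (15), this gives

$$R^+\le\|\bar e\|+4\sqrt{nK}\,H\delta R\le0.034\,\frac{\delta R}{\Delta_0}\le\frac{R^2}{\Delta_0}.\qquad∎$$

### B.6 Proof of Theorem 4.1

Hats denote quantities in a $\sigma$-accurate model. For any fixed policy, subtracting the two Bellman equations gives

$$\|\hat V-V\|_\infty\le2\sigma H\bar V,\qquad\|\hat P\hat V-PV\|_\infty\le3\sigma H\bar V,\qquad\|\hat Q-Q\|_\infty\le4\sigma H\bar V.$$

Note that $b^{\mathsf T}V=\sum_sV(s)+K^{-1}\sum_{s,a}(PV)(s,a)$. For every $\theta$ we therefore have

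$$|\hat\Phi(\theta)-\Phi(\theta)|\le(4+14\cdot5)\,\frac{nK^2\sigma H\bar V}\tau\le\frac\Delta8.$$

By Lemma 3.4, a step of length $\Delta$ lowers $\hat\Phi$ by at least $\Delta/2$. It therefore lowers $\Phi$ by at least $\Delta/4$, so there are at most $4\Lambda/\Delta$ such steps.

When the algorithm stops, $\lambda=0$, and Lemma 3.5 gives $\hat R\le2\Delta$. Applying (6) in the model and returning to the true MDP gives

$$J(\theta_t)-J^*\le2\sqrt2\,H\tau\Delta+4\sigma H\bar V\le\tau.\qquad∎$$

### B.7 Proof of Lemma 5.1

If $\beta$ is the probability that the killed chain visits $s$, then $\nu(s)=\beta G_{ss}\le\beta H$ and $\nu(j)\ge\beta G_{sj}$. Hence $\nu(s)G_{sj}\le H\nu(j)$, and so $\nu^{\mathsf T}G\le nH\nu^{\mathsf T}$. We also have $\gamma\nu^{\mathsf T}P_\pi\le\nu^{\mathsf T}$. With $Y=\nu^{\mathsf T}|\ell|$, it follows that

$$\nu^{\mathsf T}\zeta\le2\sqrt2\,\delta\,\nu^{\mathsf T}|\dot V|\le2\sqrt2\,nH\delta\,Y\le0.0015Y.$$

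By (11), $\nu^{\mathsf T}\max(\ell,0)\le0.002Y$ and $\lambda\delta^2\le1.02Y$. Equation (4) then gives

$$-m(d)=\tfrac12\big(-\nu^{\mathsf T}\ell+\lambda\delta^2\big)\le1.01Y.$$

Integrating Lemma 3.1 along the step gives $0.99\nu\le\nu^+\le1.01\nu$. By (1) and (11),

$$J-J^+\ge(\nu^+)^{\mathsf T}\big(-\tfrac13\ell-\zeta\big)\ge\Big(\tfrac{0.99\cdot0.998}3-1.01\big(\tfrac{0.002}3+0.0015\big)\Big)Y\ge0.32Y.\qquad∎$$

## Appendix C. Proofs of the lower bounds

Both constructions use a standard combination-lock chain of $k$ states. In each chain state, the first action advances and the second leads to an absorbing failure state. Advancing from state $k$ leads to an absorbing goal. The goal has cost $0$. The chain states and the failure state have cost $1$.

Let $p(x)=1/(1+\exp(-x))$, and let $z_j$ be the first logit minus the second at chain state $j$. The unregularized value of the first chain state is $H-H\gamma^k\prod_jp(z_j)$. Passing from centered logits to logit differences multiplies all lengths by $\sqrt2$, so we work with differences.

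Put $\mu=k^3(2/3)^k$. On the box $\mathcal B=\{\|z\|_\infty\le1/2\}$, the quantities $p,|p'|,|p''|$ at each $z_j$ are at most $2/3$. Since $H=k^2$, the function $H\gamma^k\prod_jp(z_j)$, its gradient and its Hessian all have norm at most $\mu$ on $\mathcal B$. Asymptotic notation below refers to $k\to\infty$ and is uniform over iterations, radii and $\sigma$.

### C.1 Proof of Theorem 6.1

**The instance.** Add $k$ absorbing states in which both actions cost $1/2$. Let $\rho$ put mass $1/(2k)$ on each of them and mass $1/2$ on the first chain state. The sampled model adds $\xi_i=\pm\sigma$ to the cost of the first action in the $i$th new state. Let $x_i$ be the logit difference there. The logits of the goal and the failure state remain zero, because their gradients vanish.

Let $\mathrm{kl}(x)$ be the KL divergence of $(p(x),1-p(x))$ from the uniform distribution, so that $\mathrm{kl}'(x)=xp'(x)$. With $\kappa=k/8$, the sampled objective is, up to a constant,

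$$4\kappa\sum_i\big(\xi_ip(x_i)+\mathrm{kl}(x_i)\big)+F(z),$$

$$F(z)=\frac12\sum_j\gamma^{j-1}\mathrm{kl}(z_j)\prod_{i<j}p(z_i)-\frac{H\gamma^k}2\prod_jp(z_j).$$

We have $F(0)\le0$, and $F\ge-\mu$ on $\mathcal B$. Always advancing shows that $\inf F\le-H/2+k$. The true optimality gap is therefore at least $H/3$ as long as $z\in\mathcal B$.

On $\mathcal B$, the $j$th summand of $F$ has Hessian norm $\mathcal O(j(2/3)^j)$, so $\|\nabla^2F\|=\mathcal O(1)$. Suppose $\|z\|_\infty\le1/4$ and $F(z)\le0$. Moving a distance $\sqrt\mu$ against the gradient and using $F\ge-\mu$ shows that $\|\nabla F(z)\|=\mathcal O(\sqrt\mu)$.

**The invariant.** Put $\beta=\sigma\sqrt k=o(1)$ and $\chi_t=\|\nabla F(z_t)\|/(\kappa\beta)$. Let $d=(d^x,d^z)$ be the step preceding iteration $t$. We prove by induction that

1. $\|x_t\|\le2\beta$;
2. $\|z_t\|_\infty\le1/4$ and $F(z_t)\le-\sum_{i<t}\|z_{i+1}-z_i\|^2$;
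3. $\|d^z\|\le8\chi_t\|d^x\|$.

These hold at $t=0$. Item 2 and $\sigma\ge2^{-k/4}$ imply $\chi_t=o(1)$.

Given the past, apply Hoeffding's inequality along an orthonormal basis of $\mathrm{span}\{x_t,d^x\}$. It shows that $\xi$ is at distance at least $\beta/2$ from this span, except with probability $4\exp(-3k/16)$. By a union bound, this holds at all iterations up to $2^{k/10}$ with probability at least $1-2^{-k/10}$. We work on that event.

**One iteration.** The sampled gradient $g$ has blocks $g^x=\kappa(x_t+\xi)+o(\kappa\beta)$ and $g^z=\nabla F(z_t)$. The sampled Hessian is block diagonal, and its $x$-block is $\kappa(I+o(1))$. In particular,

$$\kappa\beta/3\le\mathrm{dist}(g^x,\mathrm{span}\{d^x\})\le\|g^x\|\le4\kappa\beta.$$

Take any $v=a_1g+a_2d$ in the search subspace. These bounds give $|a_1|\kappa\beta\le3\|v^x\|$ and $|a_2|\|d^x\|\le13\|v^x\|$. With item 3, we obtain

$$\|v^z\|\le107\chi_t\|v^x\|.\tag{16}$$

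The Hessian restricted to the subspace is therefore $\kappa(I+o(1))$. Whatever the radius, the step has the form $-\alpha(g+v)$. Here $\alpha=1/(\kappa+\lambda)\in(0,1/\kappa]$, and $v$ lies in the subspace and has norm $o(\kappa\beta)$. By (16), $\|v^z\|=o(1)\|\nabla F(z_t)\|$. Thus

$$x_{t+1}=x_t-\alpha\kappa\big(x_t+\xi+o(\beta)\big),\qquad z_{t+1}=z_t-\alpha\big(\nabla F(z_t)+v^z\big).$$

Item 1 is preserved because $\|\xi\|=\beta$ and $\alpha\kappa\le1$.

For item 2, the step in $z$ has length $o(1)$ and so stays in $\mathcal B$. Since $1/\alpha\ge\kappa\to\infty$ and $\|\nabla^2F\|=\mathcal O(1)$, we have $F(z_{t+1})\le F(z_t)-\|z_{t+1}-z_t\|^2$. The squared steps in $z$ thus sum to at most $\mu$. Hence $\|z_{t+1}\|\le\sqrt{(t+1)\mu}\le1/4$ for $t\le2^{k/10}$.

For item 3, the norms of the two blocks of the new step have ratio at most $4\chi_t$. The Hessian bound on $F$ gives $\chi_{t+1}\ge(1-\mathcal O(\alpha))\chi_t\ge\chi_t/2$. This completes the induction. ∎

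### C.2 Proof of Theorem 6.2

Add a starting state of cost zero. Its first action enters the chain, and its second leads to an absorbing state of cost $1/2$. Let $x$ be its logit difference. Then

$$J_0/\gamma=H/2+p(x)\phi(z),\qquad\phi(z)=H/2-H\gamma^k\prod_jp(z_j).$$

On $\mathcal B$ we have $\phi\ge H/3$ and $\|\nabla\phi\|,\|\nabla^2\phi\|\le\mu$. Since $J_0^*\le k$, the gap is at least $H/3$ as long as $z\in\mathcal B$.

Suppose $x\le0$ and $z\in\mathcal B$. In the present coordinates, the step has norm at most $\sqrt2/6<1/4$. After rescaling $\lambda$, equation (4) reads

$$(\lambda+p''\phi)\,d^x=-p'\big(\phi+\nabla\phi^{\mathsf T}d^z\big),\qquad(\lambda I+p\nabla^2\phi)\,d^z=-(p+p'd^x)\nabla\phi,$$

where $p,p',p''$ are evaluated at $x$.

The right side of the first equation is at most $-\frac34p'\phi$, so $|\lambda+p''\phi|\ge3p'\phi$. Since $\lambda\ge0$ and $|p''|\le p'$, the quantity $\lambda+p''\phi$ must be positive. Hence $d^x<0$ and $\lambda\ge2p'\phi\ge p\phi$, where the last inequality uses $x\le0$.

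The second equation now gives $\|d^z\|\le2\mu/(\phi-\mu)\le\mu$. By induction, $x_t\le0$ and $z_t\in\mathcal B$ for all $t\le1/(2\mu)$. This bound exceeds $2^{k/2}$ for large $k$. ∎
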